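\documentclass[sigconf,nonacm]{acmart}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage{mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lk}{\mathcal{L}}

\begin{document}
\title{Truncation versus Post-Processing for the Gaussian and Laplace Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A truncated mechanism redraws its noise until the output lies in a prescribed set $K\subseteq\R^d$. Truncating Gaussian noise to a convex set preserves R\'enyi differential privacy (RDP), but RDP compares only two known inputs. We ask what truncation reveals to an adversary who is uncertain about the input. For every convex $K$ and every prior on finitely many inputs, Gaussian truncation does not increase the probability of identifying the input, the mutual information, or any other submodular measure of leakage. When $K$ is a box, it also does not increase the R\'enyi divergence between one input and an arbitrary mixture of inputs. Nevertheless, truncation is not post-processing. Reproducing it within total variation $\delta\le1/4$ from one ordinary Gaussian release takes $\Theta(\log(d/\delta))$ times the RDP budget in the worst case over convex sets, as $d/\delta\to\infty$. The lower bound already holds for $[a,b]^d$ and $[0,\infty)^d$. For Laplace noise and fixed $0<\delta<1/2$, the corresponding worst-case factor in the pure privacy budget is $\Theta(d^{2/3})$.
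\end{abstract}
\maketitle

\section{Introduction}
Differential privacy~\cite{dmns} limits what a published statistic reveals about any one person. For numerical statistics it is usually obtained by adding Laplace or Gaussian noise, and R\'enyi differential privacy (RDP)~\cite{mironov} is a standard way of accounting for the loss.

A noisy statistic may be meaningless, as a negative count is. There are two common repairs. One can \emph{post-process} the noisy value, for instance by projecting it onto the set $K$ of meaningful values. Or one can \emph{truncate}, that is, return to the true value and draw new noise until the result lies in $K$. Truncation is attractive because its output has a simple likelihood~\cite{gong}, but it reads the private value many times.

Fu, Sun, Liu and Chen~\cite{fu} showed that truncating Gaussian noise to an interval does not increase the RDP loss, and studied Laplace noise on certain intervals. Their result suggests that Gaussian truncation is as harmless as post-processing. However, RDP describes an adversary who has narrowed the input down to two candidates. Post-processing is harmless against every adversary, including one who chooses among many candidates and one who tests two hypotheses under each of which the input is random. Utility raises the same question: at a given noise level, truncation can beat all post-processing methods on some task only if it carries information that the ordinary release lacks. In this paper we find a large class of tasks for which Gaussian truncation gives no advantage, and for both kinds of noise we determine the order of the extra budget that post-processing needs to match truncation on all tasks.

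The closest earlier result is due to Gopi, Lee and Liu~\cite{gll}. They prove that a \emph{pair} of strongly log-concave distributions with Lipschitz log-ratio is no easier to distinguish than a pair of Gaussians. This gives Gaussian differential privacy (GDP)~\cite{drs}, and hence RDP, for truncation to any convex set; see also~\cite{cesar,hu} for intervals and boxes. Hu et al.~\cite{hu} remark that the truncated Gaussian is not a post-processing of the Gaussian, and point out the difficulty of accounting for mixtures of inputs. Truncated Laplace noise can lose privacy already for two inputs in one dimension~\cite{holohan}. Comparisons with many inputs are known between two \emph{Gaussian} families whose centers are related by a contraction~\cite{mourtada,al}, and transformations between additive mechanisms are studied in~\cite{lou,hips}. Our contributions are the following.
\begin{itemize}
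\item We extend the theorem of~\cite{gll} from two distributions to any finite number, with no loss in the constant, for all submodular measures of leakage (Theorem~\ref{thm:many}). Thus truncating Gaussian noise to a convex set never helps to identify the input among finitely many candidates, and never increases mutual information or maximal leakage. The comparison composes adaptively, and it does not follow from GDP.
\item For boxes, we prove that Gaussian truncation never helps to distinguish one known input from an arbitrary mixture of inputs (Theorem~\ref{thm:box}).
\item For two mixtures this fails. On $[a,b]^d$ or $[0,\infty)^d$, one truncated release can reveal a bit about the input that the Gaussian mechanism hides even with $c\ln d$ times the budget. Conversely, $\lceil\log_2(\sqrt{2d}/\delta)\rceil$ times the budget suffices to simulate truncation to any convex set within total variation $\delta$. This is optimal up to a constant for $\delta\le1/4$ and large $d/\delta$ (Theorem~\ref{thm:sim}).
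\item For Laplace noise and fixed $0<\delta<1/2$, we prove that the worst-case simulation factor is $\Theta(d^{2/3})$. The upper bound holds for every set of positive volume, and the lower bound for a convex polyhedron (Theorem~\ref{thm:lap}).
\end{itemize}

\section{Preliminary Knowledge}
We write $|\cdot|$ for the Euclidean norm, and $\varphi,\Phi$ for the standard normal density and distribution function. Convex truncation sets are closed and have nonempty interior.

\subsection{Truncation and Post-Processing}
Let $\theta=f(D)\in\R^d$ be the value of a query on a dataset $D$. We call $\theta$ the \emph{input}.

\begin{definition}({\bf Truncated mechanisms})
Let $G_{\theta,\sigma}=N(\theta,\sigma^2I)$, and let $\Lambda_{\theta,\lambda}$ have density proportional to $e^{-\|x-\theta\|_1/\lambda}$. For a set $K$ of positive volume that does not depend on the data, $G^K_{\theta,\sigma}$ and $\Lambda^K_{\theta,\lambda}$ are these laws conditioned on $K$.
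\end{definition}

We omit the scale when it is $1$. Replacing $\theta$ by a distribution $\Pi$ denotes the mixture over $\theta\sim\Pi$, as in $G^K_{\Pi,\sigma}$.

For a query of $\ell_2$-sensitivity $\mu$, the Gaussian mechanism satisfies $(\alpha,\alpha\mu^2/2\sigma^2)$-RDP~\cite{mironov}. For $\ell_1$-sensitivity $\mu$, the Laplace mechanism satisfies $(\mu/\lambda)$-DP~\cite{dmns}. Spending $m$ times the budget therefore means using the scale $\sigma/\sqrt m$, respectively $\lambda/m$.

\begin{definition}({\bf Simulation, after Le Cam~\cite{lecam}})
The truncated Gaussian mechanism is \emph{$(m,\delta)$-simulable} on a set of inputs if there is a randomized map $T$, not depending on $\theta$, such that
\[
\TV\big(T(G_{\theta,\sigma/\sqrt m}),\,G^K_{\theta,\sigma}\big)\le\delta
\]
for all $\theta$ in that set. For Laplace noise we compare $T(\Lambda_{\theta,\lambda/m})$ with $\Lambda^K_{\theta,\lambda}$.
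\end{definition}

By data processing and the triangle inequality, simulability implies that any two priors $\Pi_0,\Pi_1$ on the inputs satisfy
\begin{equation}\label{eq:dpi}
\TV(G^K_{\Pi_0,\sigma},G^K_{\Pi_1,\sigma})\le
\TV(G_{\Pi_0,\sigma/\sqrt m},G_{\Pi_1,\sigma/\sqrt m})+2\delta,
\end{equation}
and likewise for Laplace noise.

\subsection{Leakage and Strong Log-Concavity}
\begin{definition}({\bf Submodular leakage})
A \emph{submodular leakage function} is a continuous $\Psi:[0,\infty)^k\to\R$ with $\Psi(tw)=t\Psi(w)$ for $t\ge0$ and
\[
\Psi(v\vee w)+\Psi(v\wedge w)\le\Psi(v)+\Psi(w),
\]
where $\vee,\wedge$ are the coordinatewise maximum and minimum. For distributions $P_i$ with densities $p_i$, put
\[
\Lk_\Psi(P_1,\dots,P_k)=\int\Psi(p_1(x),\dots,p_k(x))\,dx .
\]
\end{definition}

For smooth $\Psi$, submodularity means $\partial_i\partial_j\Psi\le0$ for $i\ne j$. The class is closed under multiplying the arguments by nonnegative constants and under averaging. By homogeneity, $\Lk_\Psi$ is unchanged if we rescale the output or append an independent output whose law does not depend on $i$. Since $|\Psi(w)|\le C\|w\|_1$, generalized dominated convergence shows that $\Lk_\Psi$ is continuous in total variation.

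Let the input be the $i$-th candidate with probability $\pi_i$. The main examples are these.
\begin{itemize}
\item The best probability that a list of $r$ guesses contains the input is $\Lk_\Psi$ for
\[
\Psi(w)=\int_0^\infty\min\big(r,\#\{i:\pi_iw_i>t\}\big)\,dt,
\]
the sum of the $r$ largest $\pi_iw_i$. It is submodular because a concave function of the size of a set is submodular.
\item Mutual information is $\Lk_\Psi$ for
$\Psi(w)=\sum_i\pi_iw_i\ln(w_i/\sum_j\pi_jw_j)$.
\item Sibson information of order $\alpha>1$ and maximal leakage are increasing functions of $\Lk_\Psi$ for $\Psi(w)=(\sum_i\pi_iw_i^\alpha)^{1/\alpha}$ and $\Psi(w)=\max_iw_i$.
\item For $k=2$, the function $\max(w_1,e^\epsilon w_2)-e^\epsilon w_2$ gives the privacy curve $\int(p_1-e^\epsilon p_2)_+$.
\end{itemize}

We use two classical inequalities.

\begin{lemma}[{\bf Strong log-concavity~\cite{bl,bobkov}}]\label{lem:slc}
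Let $P$ have density proportional to $e^{-F}$ on a convex set, with $F(x)-\kappa|x|^2/2$ convex and $\kappa>0$. Then $\Var_P(g)\le L^2/\kappa$ for every $L$-Lipschitz $g$. Moreover $W_2(Q,P)^2\le(2/\kappa)\KL(Q\|P)$ for every $Q$, where $W_2$ is the quadratic Wasserstein distance.
\end{lemma}

\section{Truncated Gaussian Mechanism}
This section describes a post-processing algorithm that imitates Gaussian truncation, and then compares the truncated and ordinary mechanisms against three kinds of adversary.

\subsection{Algorithm Description}
\begin{algorithm}
\caption{Gaussian truncation by post-processing}\label{alg:gau}
\KwIn{an integer $m\ge1$, one release $y\sim G_{\theta,\sigma/\sqrt m}$, a convex set $K$}
\KwOut{a point of $K$}
Draw independent $Z_1,\dots,Z_m\sim N(0,\sigma^2I)$, with average $\bar Z$\;
$Y_t=y+Z_t-\bar Z$ for $t=1,\dots,m$\;
Draw $X_1\sim G^K_{Y_1,\sigma}$\;
\For{$t=2,\dots,m$}{Draw $X_t\sim G^K_{(X_{t-1}+Y_t)/2,\ \sigma/\sqrt2}$\;}
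\Return $X_m$
\end{algorithm}

Algorithm~\ref{alg:gau} splits $y$ into $Y_1,\dots,Y_m$, which are independent with law $G_{\theta,\sigma}$, as their covariances show. It then repeatedly averages its current point with a new $Y_t$ and resamples inside $K$. The iteration is the proximal sampler of Lee, Shen and Tian~\cite{lst}, whose contraction rate was found in~\cite{ccsw}. What matters here is that it reads $\theta$ only through $y$; Langevin diffusion has been used for private sampling in a similar way~\cite{gtu}. In particular its running time is covered by the privacy of $y$, whereas the length of a rejection loop around $\theta$ is a side channel~\cite{awan}.

\subsection{Main Results}

\noindent\textbf{I. Choosing among many inputs.}

\begin{theorem}\label{thm:many}
Let $K\subseteq\R^d$ be convex and let $\theta_1,\dots,\theta_k$ be points of a Euclidean space. Let $P_i$ have density proportional to $e^{-F_i}$ on $K$. Assume that each $F_i(x)-|x|^2/2\sigma^2$ is convex on $K$, and that each $F_i-F_j$ is $(|\theta_i-\theta_j|/\sigma^2)$-Lipschitz on $K$. Then every submodular leakage function $\Psi$ satisfies
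\[
\Lk_\Psi(P_1,\dots,P_k)\le\Lk_\Psi(G_{\theta_1,\sigma},\dots,G_{\theta_k,\sigma}).
\]
In particular, this holds for $P_i=G^K_{\theta_i,\sigma}$ with any $\theta_i\in\R^d$.
\end{theorem}

The proof gradually erases the output of $P_i$ by adding noise, and supplies a Gaussian observation at a rate that makes up for the loss. It combines Slepian's interpolation~\cite{slepian} with the behavior of strongly log-concave measures under heat flow, as in~\cite{km}.

\begin{proof}
By scaling, let $\sigma=1$. Below, $Z$ and $Z'$ are independent standard Gaussian vectors of the appropriate dimensions.

\emph{Smoothing.} Replace $\Psi(w)$ by $\E\Psi(w_1e^{\xi_1},\dots,w_ke^{\xi_k})$, where $\xi$ has a smooth density supported in $[-\eta,\eta]^k$. This is again a submodular leakage function, and both sides of the theorem converge as $\eta\to0$ by dominated convergence. In the variables $\ln w_i$ the operation is a convolution. So we may assume that $\Psi$ is smooth on $(0,\infty)^k$, and that applying any fixed product of the operators $w_i\partial_i$ to $\Psi$ gives a function bounded by $C\|w\|_1$.

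\emph{The Gaussian observation.} For $0\le\tau\le1$ let
\[
\Psi_\tau(w)=\E\,\Psi\Big(\big(w_ie^{\sqrt\tau\langle\theta_i,Z'\rangle-\tau|\theta_i|^2/2}\big)_{i\le k}\Big).
\]
These functions have all the properties of $\Psi$, uniformly in $\tau$. Put $a_{ij}=w_iw_j\partial_i\partial_j\Psi_\tau$. Gaussian integration by parts gives
\begin{equation}\label{eq:tau}
\partial_\tau\Psi_\tau=\frac12\sum_{i,j}a_{ij}\langle\theta_i,\theta_j\rangle .
\end{equation}
Homogeneity gives $\sum_ja_{ij}=0$, and submodularity gives $a_{ij}\le0$ for $i\ne j$. Hence, for all vectors $b_1,\dots,b_k$,
\begin{equation}\label{eq:lapl}
\sum_{i,j}a_{ij}\langle b_i,b_j\rangle=\sum_{i<j}|a_{ij}|\,|b_i-b_j|^2 .
\end{equation}

\emph{The noisy output.} Let $u_i(s,y)$ be the density of $X_i+\sqrt sZ$, where $X_i\sim P_i$ and $s>0$. Then $\partial_su_i=\frac12\Delta u_i$, and
\[
b_i:=\nabla\ln u_i=\frac{\E[X_i\mid y]-y}{s},\qquad
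\nabla b_i=\frac{\Cov[X_i\mid y]}{s^2}-\frac Is .
\]
Here the conditional density of $X_i$ is proportional to $e^{-F_i(x)-|x-y|^2/2s}$ on $K$. Replace $F_i$ in this density by $(1-t)F_i+tF_j$ with $0\le t\le1$. Lemma~\ref{lem:slc} applies to the resulting law with $\kappa=1+1/s$. For a unit vector $e$, the $t$-derivative of its mean in direction $e$ is $-\Cov(\langle e,X\rangle,(F_j-F_i)(X))$. By Cauchy--Schwarz this has absolute value at most $|\theta_i-\theta_j|/\kappa$. Integrating over $t$ gives
\begin{equation}\label{eq:score}
|b_i-b_j|\le\frac{|\theta_i-\theta_j|}{1+s}.
\end{equation}
The same lemma gives $-I/s\preceq\nabla b_i\preceq-I/(1+s)$. Thus, locally uniformly in $s$, the function $u_i$ has Gaussian decay in $y$, while $b_i$ and $\Delta u_i/u_i$ grow at most polynomially. This justifies the differentiation and integration by parts below.

\emph{Interpolation.} Let $\tau(s)=s/(1+s)$ and
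\[
H(s)=\int\Psi_{\tau(s)}\big(u_1(s,y),\dots,u_k(s,y)\big)\,dy .
\]
With $a_{ij}$ evaluated at $w=u(s,y)$, integration by parts gives
\[
\int\sum_i\partial_i\Psi_\tau(u)\,\Delta u_i\,dy=-\int\sum_{i,j}a_{ij}\langle b_i,b_j\rangle\,dy .
\]
Since $\tau'(s)=(1+s)^{-2}$, equations \eqref{eq:tau}--\eqref{eq:score} yield
\[
H'(s)=\frac12\int\sum_{i<j}|a_{ij}|\left(\frac{|\theta_i-\theta_j|^2}{(1+s)^2}-|b_i-b_j|^2\right)dy\ge0 .
\]
By homogeneity, $H(s)$ is the value of $\Lk_\Psi$ on the laws of the pairs $(X_i+\sqrt sZ,\ \sqrt{\tau(s)}\,\theta_i+Z')$. As $s\to0$ these converge in total variation to the laws of $(X_i,Z')$, so $H(s)\to\Lk_\Psi(P_1,\dots,P_k)$. As $s\to\infty$, after dividing the first component by $\sqrt s$, they converge in total variation to the laws of $(Z,\theta_i+Z')$. So $H(s)\to\Lk_\Psi(G_{\theta_1},\dots,G_{\theta_k})$, and the inequality follows.

For the last statement take $F_i(x)=|x-\theta_i|^2/2\sigma^2$.
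\end{proof}

Equality holds for the untruncated Gaussian mechanism. For $k=2$ the theorem compares privacy curves, which is the result of~\cite{gll}. By the Neyman--Pearson lemma, that case gives, for every event $E$,
\begin{equation}\label{eq:gdp}
G^K_\theta(E)\le\Phi\big(\Phi^{-1}(G^K_{\theta'}(E))+|\theta-\theta'|\big).
\end{equation}

\begin{corollary}[{\bf Adaptive composition}]\label{cor:comp}
Consider $k$ candidate datasets and $n$ truncated Gaussian releases. The query, the scale $\sigma_t$ and the convex set of round $t$ may depend on earlier outputs. Suppose that the query values of any two candidates in round $t$ are always within distance $\mu_t\sigma_t$, for fixed numbers $\mu_t$, and let $\mu^2=\sum_t\mu_t^2$. Then every submodular leakage of the transcript is at most that of the laws $N(\mu e_i/\sqrt2,I_k)$, where $e_1,\dots,e_k$ is the standard basis. In particular, a uniformly random candidate is identified with probability at most
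\begin{equation}\label{eq:guess}
\int\Phi\big(z+\mu/\sqrt2\big)^{k-1}\varphi(z)\,dz .
\end{equation}
\end{corollary}

\begin{proof}
Let $\Psi^{(\rho)}(w)=\int\Psi(w_1g_1,\dots,w_kg_k)$, where $g_i$ is the density of $N(\sqrt{\rho/2}\,e_i,I_k)$. This is a submodular leakage function, and $(\Psi^{(\rho)})^{(\rho')}=\Psi^{(\rho+\rho')}$. Fix the first $n-1$ outputs, with likelihoods $w_i$. Apply Theorem~\ref{thm:many} to $v\mapsto\Psi(w_1v_1,\dots,w_kv_k)$ and the points $\sigma_n\mu_ne_i/\sqrt2$. It bounds the integral over the last output by $\Psi^{(\mu_n^2)}(w)$. Induction gives the bound $\Psi^{(\mu^2)}(1,\dots,1)$. In the Gaussian family the best guess is the largest coordinate, which gives \eqref{eq:guess}.
\end{proof}

The pairwise guarantee \eqref{eq:gdp} does not imply this bound. Let $\mu=\sqrt{2\ln k}$. Randomized response that names the true candidate with probability $1/2$, and otherwise a uniformly random other one, is $\mu$-GDP because $\Phi(-\mu)\le1/(2k)$. It identifies the candidate half of the time. For the same $\mu$, the bound \eqref{eq:guess} tends to $0$ as $k\to\infty$, since the maximum of $k-1$ standard Gaussians is $(1+o(1))\sqrt{2\ln k}$ in probability.

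\medskip
\noindent\textbf{II. One input against a mixture.}
Subsampling a group of records, or choosing at random the coordinates to which a record contributes, leads to comparing a fixed input with a random one. When the mixture consists of the fixed input and just one other, the next theorem follows from~\cite{gll}. For general mixtures the relevant function $(cw_0-\sum_i\pi_iw_i)_+$ is not submodular, so a different argument is needed.

\begin{theorem}\label{thm:box}
Let $K$ be a product of intervals, bounded or not. For every input $\theta_0$, every distribution $\Pi$ on $\R^d$ and every $c\ge0$,
\[
\int\big(c\,dG^K_{\theta_0,\sigma}-dG^K_{\Pi,\sigma}\big)_+\le
\int\big(c\,dG_{\theta_0,\sigma}-dG_{\Pi,\sigma}\big)_+ .
\]
Consequently, truncation to $K$ increases neither the privacy curve nor any R\'enyi divergence of this pair, in either direction.
\end{theorem}

\begin{proof}
Let $\sigma=1$ and $\theta_0=0$. By approximation in total variation we may assume that $K$ is bounded.

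First let $d=1$, and allow $\Pi$ to be any finite measure. The ratio $dG^K_\Pi/dG^K_0$ is a mixture of exponentials, so it is convex, and the set $E\subseteq K$ where it is less than $c$ is an interval. Take $E'$ from Lemma~\ref{lem:interval} below. The left side of the theorem equals
\[
cG^K_0(E)-G^K_\Pi(E)\le cG_0(E')-G_\Pi(E'),
\]
which is at most the right side.

For general $d$, remove the truncation from one coordinate at a time. When the other output coordinates are fixed, their densities multiply $c$ by a constant and reweight $\Pi$. The reweighted measure is finite almost everywhere, so the one-dimensional inequality applies, and we integrate it over the other coordinates.

The inequality for all $c$ says that the truncated pair is a post-processing of the Gaussian pair~\cite{blackwell}, by a map that may depend on $\theta_0$ and $\Pi$. This gives the last statement.
\end{proof}

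\begin{lemma}\label{lem:interval}
Let $J=[a,b]$ with $a<b$. For every interval $E\subseteq J$ there is an interval $E'\subseteq\R$ with $G_\theta(E')\le G^J_\theta(E)$ for all $\theta\in\R$, and with equality at $\theta=0$.
\end{lemma}

\begin{proof}
Let $p=G_0^J(E)$. If $p$ is $0$ or $1$, take $E'=\emptyset$ or $\R$. Assume $0<p<1$. The function $\iota=\varphi\circ\Phi^{-1}$ is strictly concave and symmetric on $[0,1]$ and vanishes at the endpoints. It is therefore strictly subadditive, and for $0<q<1$ and $0\le u\le1-q$,
\begin{equation}\label{eq:iso}
|\iota(u+q)-\iota(u)|\le\iota(q)\le\iota(u)+\iota(u+q).
\end{equation}
The first inequality is strict when $0<u<1-q$.

Consider $E'=(l,r)=(\Phi^{-1}(u),\Phi^{-1}(u+p))$, which has $G_0(E')=p$. The derivative of $G_\theta(E')$ at $\theta=0$ is $\iota(u)-\iota(u+p)$. It runs from $-\iota(p)$ to $\iota(p)$ as $u$ runs from $0$ to $1-p$. By \eqref{eq:gdp}, the derivative of $G^J_\theta(E)$ at $0$ lies in this range. Choose $u$ so that the two derivatives agree.

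Let $\nu=N(0,1/2)$. Two independent samples from $G_\theta$ can be written $S+U$ and $S-U$, with $S\sim N(\theta,1/2)$ and $U\sim\nu$ independent. Put $B(z)=\nu(E-z)$ and
\[
g(z)=\nu\big((E'-z)\cap(z-J)\big)-B(z).
\]
Conditioning on $S$ gives
\begin{equation}\label{eq:double}
G_\theta(J)\big(G_\theta(E')-G_\theta^J(E)\big)=e^{-\theta^2}\int g(z)e^{2\theta z}\,d\nu(z).
\end{equation}
By the choice of $E'$, we have $\int g\,d\nu=\int zg\,d\nu=0$.

We claim that $\{g\ge0\}$ is an interval. The first term of $g$ is the minimum of
\begin{align*}
A_1&=\nu(z-b,z-a),&A_2&=\nu(l-z,r-z),\\
A_3&=\nu(l-z,z-a),&A_4&=\nu(z-b,r-z),
\end{align*}
where an empty interval has measure zero. So it suffices to show that each $\{A_j\ge B\}$ is an interval, possibly empty.
\begin{itemize}
\item $A_1\ge B$ everywhere, since $\nu$ is symmetric and $E\subseteq J$.
\item $A_2-B$ has the sign of $\int(1_{E'}-1_E)(x)e^{2xz-x^2}dx$. The function $1_{E'}-1_E$ either has constant sign or changes sign once, at some $x_0$. In the latter case the integral times $e^{-2x_0z}$ is monotone in $z$.
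\item The density of $\nu$ at $x$ is $\sqrt2\,\iota(\nu(-\infty,x))$. At a point where $A_3=B=q$, we have $0<q<1$, and \eqref{eq:iso} gives $A_3'\ge\sqrt2\,\iota(q)>|B'|$ because $E$ is bounded. So $A_3-B$ can cross zero only upwards. In the same way $A_4-B$ can cross zero only downwards.
\end{itemize}
This proves the claim.

We finish with the sign-change argument of~\cite{kn}. Suppose that $\{g\ge0\}$ has finite endpoints $z_1<z_2$. Let $L$ be the affine function that agrees with $e^{2\theta z}$ at these points. By convexity, $g(z)(e^{2\theta z}-L(z))\le0$ everywhere. As $\int gL\,d\nu=0$, the quantity \eqref{eq:double} is nonpositive. In the remaining cases $g$, or $g(z)(z-z_1)$ for some $z_1$, has constant sign. Then $g=0$ almost everywhere and \eqref{eq:double} vanishes.
\end{proof}

\noindent\textbf{III. Arbitrary adversaries.}

\begin{theorem}\label{thm:sim}
\textup{(a)} For every convex $K\subseteq\R^d$ and every $\theta\in\R^d$, the output of Algorithm~\ref{alg:gau} is within total variation $\sqrt{2d}\,2^{-m}$ of $G^K_{\theta,\sigma}$.

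Conversely, fix $\sigma$, a closed interval $J\ne\R$ and a compact interval $\Theta$, both of positive length, and let $K=J^d$. There are $c,C>0$, depending only on $\sigma,J,\Theta$, with the following properties.

\textup{(b)} For $d\ge C$ there are priors $\Pi_0,\Pi_1$ on $\Theta^d$ such that, for all $0<m\le c\ln d$,
\begin{align*}
\TV(G^K_{\Pi_0,\sigma},G^K_{\Pi_1,\sigma})&\ge1-C/\sqrt d,\\
\TV(G_{\Pi_0,\sigma/\sqrt m},G_{\Pi_1,\sigma/\sqrt m})&\le1/d .
\end{align*}

\textup{(c)} If $0<\delta\le1/4$ and $d/\delta\ge C$, then $(m,\delta)$-simulability on $\Theta^d$ requires $m\ge c\ln(d/\delta)$. In particular no finite $m$ allows exact simulation, even for $d=1$.
\end{theorem}

One may take $\Theta\subseteq J$, so that all inputs are themselves meaningful values. Part (b) concerns a bit about the whole input vector, and does not contradict the RDP guarantee for neighboring inputs. The lower bounds use priors with matching moments, a method of~\cite{lns,cailow}.

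\begin{proof}
By scaling, let $\sigma=1$.

(a) For fixed $s$, the laws $G^K_{z,s}$ form an exponential family with natural parameter $z/s^2$. By Lemma~\ref{lem:slc}, the Hessian of its log-partition function is at most $s^2I$. Taylor's formula and the second part of that lemma give
\begin{equation}\label{eq:contr}
\begin{aligned}
\KL(G^K_{z,s}\|G^K_{z',s})&\le|z-z'|^2/2s^2,\\
W_2(G^K_{z,s},G^K_{z',s})&\le|z-z'|.
\end{aligned}
\end{equation}
Let $X\sim G^K_\theta$ and $Y\sim G_\theta$ be independent. Given $(X+Y)/2=z$, the law of $X$ is $G^K_{z,1/\sqrt2}$, because
\[
|x-\theta|^2+|2z-x-\theta|^2=2|x-z|^2+2|z-\theta|^2 .
\]
Hence one pass through the loop preserves $G^K_\theta$.

Let $R_t$ be the law of $X_t$ and $w_t=W_2(R_t,G^K_\theta)$. Both $W_2^2$ and $\KL$ are jointly convex. So \eqref{eq:contr} gives $w_1^2\le\E|Y_1-\theta|^2=d$ and $\KL(R_1\|G^K_\theta)\le d/2$. For $t\ge2$, couple $X_{t-1}$ optimally with $X\sim G_\theta^K$, independently of $Y_t$, and update both using $Y_t$. The two centers differ by $(X_{t-1}-X)/2$. By \eqref{eq:contr}, both $w_t^2$ and $\KL(R_t\|G^K_\theta)$ are at most $w_{t-1}^2/4$. Thus $\KL(R_m\|G^K_\theta)\le4^{1-m}d$, and Pinsker's inequality proves (a).

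(b) Let $q(\theta)$ be the mean of $G^J_\theta$. Take $\beta$ from Lemma~\ref{lem:moments} below. For a large number $N$, put $n=\lfloor\ln N/(4\ln(1/\beta))\rfloor$, so that $N^{-1/4}\le\beta^n\le N^{-1/8}$. The lemma gives distributions $\pi_0,\pi_1$ on $\Theta$ whose first $n$ moments agree, with
\begin{equation}\label{eq:gap}
\int q\,d\pi_1-\int q\,d\pi_0\ge N^{-1/4}.
\end{equation}
Write $\Theta=[\bar\theta-\omega,\bar\theta+\omega]$. After an affine change of variable, the ordinary release is $N(t,1)$ with $t=\sqrt m(\theta-\bar\theta)$. Its density relative to $\varphi$ is $\sum_jt^j\mathrm{He}_j/j!$, where the Hermite polynomials $\mathrm{He}_j$ are orthogonal in $L^2(\varphi)$ with squared norms $j!$. The terms with $j\le n$ cancel between the two mixtures. By Cauchy--Schwarz,
\[
\TV(G_{\pi_0,1/\sqrt m},G_{\pi_1,1/\sqrt m})^2\le\sum_{j>n}\frac{(m\omega^2)^j}{j!}
\le\sum_{j>n}\Big(\frac{em\omega^2}{n}\Big)^j .
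\]
There is $c_1>0$ such that $m\le c_1\ln N$ implies $em\omega^2/n\le\beta^{32}$. The sum is then at most $\beta^{32n}\le N^{-4}$, so
\begin{equation}\label{eq:close}
\TV(G_{\pi_0,1/\sqrt m},G_{\pi_1,1/\sqrt m})\le N^{-2}.
\end{equation}

Take $N=d$ and $\Pi_i=\pi_i^{\otimes d}$. Summing \eqref{eq:close} over the coordinates gives the second inequality of (b). Let $v$ be the largest second moment of $G^J_\theta$ over $\theta\in\Theta$. Under either prior, the truncated release has independent, identically distributed coordinates of variance at most $v$. Compare their average with the midpoint of the two means in \eqref{eq:gap}. By Chebyshev's inequality each error probability is at most $4v/\sqrt d$. This gives the first inequality.

(c) Let $N=\max(d,1/\delta)\ge\sqrt{d/\delta}$, and suppose that simulation is possible with $m\le c_1\ln N$. If $N=d$, then the priors above and \eqref{eq:dpi} give $1-8v/\sqrt N\le1/N+1/2$. If $N=1/\delta$, draw the first input coordinate from $\pi_0$ or $\pi_1$ and fix the others. By \eqref{eq:gap} and Cauchy--Schwarz,
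\[
N^{-1/2}\le4v\,\TV(G^J_{\pi_0},G^J_{\pi_1}),
\]
so \eqref{eq:dpi} and \eqref{eq:close} give $N^{-1/2}\le4v(N^{-2}+2/N)$. Both conclusions are false for large $N$. Hence $m>c_1\ln N\ge(c_1/2)\ln(d/\delta)$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $J,\Theta$ be as in Theorem~\ref{thm:sim}, and let $q(\theta)$ be the mean of $G^J_\theta$. There is $\beta\in(0,1/2]$ such that, for every integer $n\ge1$, some distributions $\pi_0,\pi_1$ on $\Theta$ have the same first $n$ moments and satisfy $\int q\,d\pi_1-\int q\,d\pi_0\ge\beta^n$.
\end{lemma}

\begin{proof}
We have $q=M'/M$, where $M(z)=\int_Je^{zx-x^2/2}dx$. This function is entire and $|M(z)|\le\sqrt{2\pi}\,e^{|z|^2/2}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $G_0^J$ would be normal or a point mass, which it is not. So $M$ has a complex zero $z_0$, of some order $r\ge1$.

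Write $\Theta=[\bar\theta-\omega,\bar\theta+\omega]$ and $x(\zeta)=\bar\theta+\omega(\zeta+\zeta^{-1})/2$. Let $\Gamma_\rho$ be the image of the circle $|\zeta|=\rho$ under $x$. Then $\Gamma_1=\Theta$, and we can fix $\rho>1$ so that the ellipse $\Gamma_\rho$ surrounds $z_0$. The constants below depend only on $J$ and $\Theta$.

Let $R$ be a polynomial of degree at most $n$ with $\eta:=\max_\Theta|R-q|\le1$, and let $g=RM-M'$. Then $|g|\le C\eta$ on $\Gamma_1$. The maximum principle for $\zeta^{-n}R(x(\zeta))$ on $|\zeta|\ge1$ gives $|g|\le C\rho^{2n}$ on $\Gamma_{\rho^2}$. By the three circles theorem for $g(x(\zeta))$,
\[
\max_{\Gamma_\rho}|g|\le C\sqrt\eta\,\rho^n .
\]
On the other hand $RM$ vanishes to order at least $r$ at $z_0$, so $g^{(r-1)}(z_0)=-M^{(r)}(z_0)\ne0$, whatever $R$ is. Cauchy's formula therefore bounds $\max_{\Gamma_\rho}|g|$ below by a positive constant. It follows that $q$ has uniform distance at least $\beta^n$ on $\Theta$ from the polynomials of degree at most $n$, for a suitable $\beta\le1/2$.

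By the Hahn--Banach and Riesz theorems, there is a signed measure on $\Theta$ of total variation norm one that annihilates these polynomials and gives $q$ an integral of at least $\beta^n$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\pi_1$ and $\pi_0$.
\end{proof}

\section{Truncated Laplace Mechanism}
This section treats the simulation problem for Laplace noise. The worst-case cost is now polynomial in the dimension, and its order is the same for convex sets as for arbitrary sets.

\subsection{Algorithm Description}
Let $\ell_m(t)=\frac m2e^{-m|t|}$. Comparing Fourier transforms gives
\begin{equation}\label{eq:split}
\ell_1=m^{-2}\ell_m+(1-m^{-2})\,\ell_1*\ell_m ,
\end{equation}
the identity behind gradual release of Laplace noise~\cite{khp}. To turn an accurate release into a noisier one, it leaves each coordinate unchanged with probability $m^{-2}$ and adds Laplace noise otherwise. Conditioning on $K$ can give the unchanged coordinates far too much weight, so we blur them slightly. Let $s=m^{-3/2}$, let $u$ be the uniform density on $[-s,s]$, and put
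\[
h=m^{-2}u+(1-m^{-2})\,\ell_1 .
\]
Algorithm~\ref{alg:lap} runs the rejection loop around the released value, with noise density $h$.

\begin{algorithm}
\caption{Laplace truncation by post-processing}\label{alg:lap}
\KwIn{a number $m\ge1$, one release $y\sim\Lambda_{\theta,\lambda/m}$, a set $K$ of positive volume}
\KwOut{a point of $K$}
\Repeat{$x\in K$}{
Draw $z_1,\dots,z_d$ independently with density $h$\;
$x=y+\lambda z$\;}
\Return $x$
\end{algorithm}

\subsection{Main Result}
\begin{theorem}\label{thm:lap}
\textup{(a)} Let $K\subseteq\R^d$ be measurable with positive volume, let $0<\delta<1$, and let $m\ge(28d/\delta^2)^{2/3}$. For every $\theta\in\R^d$, the output of Algorithm~\ref{alg:lap} is within total variation $\delta$ of $\Lambda^K_{\theta,\lambda}$.

\textup{(b)} For every $0<\delta<1/2$ there is $c_\delta>0$ with the following property. For all sufficiently large $d$ and every $\lambda$, there is a convex polyhedron $K\subseteq\R^d$ for which $(m,\delta)$-simulability on the inputs $\theta\in K$ requires $m\ge c_\delta d^{2/3}$.
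\end{theorem}

\begin{proof}
By scaling, let $\lambda=1$.

\textbf{I. Upper bound.} The hypothesis gives $m\ge9$ and $28ds\le\delta^2$. For a fixed point $x$, consider the random variable
\[
W(x)=\prod_{i=1}^dW_i,\qquad W_i=\frac{h(x_i-y_i)}{\ell_1(x_i-\theta_i)}.
\]
Its factors are independent. Write $t=x_i-\theta_i$ and $\xi=y_i-\theta_i$, so that $\xi$ has density $\ell_m$.

The function $\ln\ell_m$ is $m$-Lipschitz, $ms\le1$, and $\ell_m\le m\ell_1$. Hence
\[
|u*\ell_m-\ell_m|\le(e^{ms}-1)\ell_m\le2m^2s\,\ell_1 .
\]
By \eqref{eq:split}, $h*\ell_m-\ell_1=m^{-2}(u*\ell_m-\ell_m)$. Therefore $|\E W_i-1|\le2s$.

Next we bound the variance of the two parts of $W_i$. Since $u^2=u/(2s)$ and $u*\ell_m\le e\,\ell_m$,
\[
\E\Big(\frac{m^{-2}u(t-\xi)}{\ell_1(t)}\Big)^2\le\frac{e\,\ell_m(t)}{2sm^4\ell_1(t)^2}\le\frac{e}{sm^3}=es .
\]
Since $\ln\ell_1$ is $1$-Lipschitz and $m\ge9$,
\[
\E\Big(\frac{\ell_1(t-\xi)}{\ell_1(t)}-1\Big)^2\le\E(e^{|\xi|}-1)^2=\frac2{(m-1)(m-2)}\le s .
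\]
So $\Var(W_i)\le2(e+1)s\le8s$, and $\E W_i^2\le(1+2s)^2+8s\le e^{12s}$. As $12ds\le1$, we obtain for every $x$
\[
\E(W(x)-1)^2\le e^{12ds}-2(1-2ds)+1\le28ds\le\delta^2 .
\]

Given $y$, the output law is $W\,d\Lambda^K_\theta$ divided by its total mass. This mass differs from $1$ by at most $\int|W-1|\,d\Lambda^K_\theta$. Hence the conditional output law is within total variation $\int|W-1|\,d\Lambda^K_\theta$ of $\Lambda^K_\theta$. Averaging over $y$ proves (a).

\textbf{II. Lower bound.} Let $n=d-1$ and index the coordinates by $0,\dots,n$. Put $\gamma=1-2\delta$, fix $A$ with $2e^{-A/960}\le\gamma/4$, and let $r=A/n$. Define
\[
K=\{x:\ |x_i-x_0|\le r\ \text{ for } i=1,\dots,n\}.
\]
Both priors have $\theta_0=r/3$. Under $\Pi_0$ the other coordinates are $0$. Under $\Pi_1$ they are $\theta_i=rV_i$, where the $V_i$ are independent copies of a variable $V$ that equals $4/3$ with probability $1/3$ and $-2/3$ otherwise. All these inputs lie in $K$, and $\E V=0$.

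We first show that the truncated release distinguishes the priors. Given $\theta$, the density of $x_0$ is proportional to $e^{-U(t)}$, where
\[
U(t)=|t-r/3|-\sum_{i=1}^n\ln\int_{t-r}^{t+r}e^{-|x-\theta_i|}\,dx .
\]
Thus $U'(t)=\operatorname{sgn}(t-r/3)+\sum_i\psi(t-\theta_i)$, with
\[
\psi(w)=\begin{cases}\dfrac{\sinh w}{e^r-\cosh w}&|w|\le r,\\[6pt]
\operatorname{sgn}(w)&|w|>r.\end{cases}
\]
The function $\psi$ is nondecreasing, and $\psi(rv)\to v$ for $|v|\le1$ as $n\to\infty$.

Under $\Pi_0$, for all $t\le-r/24$ and large $n$,
\[
U'(t)\le1+n\psi(-r/24)\le-n/40 .
\]
So the density at any $t\le-r/12$ is at most $e^{-A/960}$ times the density at $t+r/24$. It follows that $\Pr(x_0\le-r/12)\le e^{-A/960}$.

Under $\Pi_1$, the average of the $\psi(-r/8-rV_i)$ converges in probability to $-\frac13+\frac23\cdot\frac{13}{24}=\frac1{36}$. With probability $1-o(1)$ we therefore have $U'(t)\ge n/40$ for almost all $t\ge-r/8$. Comparing the densities at $t$ and $t-r/24$ gives $\Pr(x_0>-r/12)\le e^{-A/960}+o(1)$. Hence, for large $n$,
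\begin{equation}\label{eq:far}
\TV(\Lambda^K_{\Pi_0},\Lambda^K_{\Pi_1})\ge1-\gamma/2 .
\end{equation}

Now consider the ordinary release with $m\le cn^{2/3}$. Let $\eta=mr$, which is at most $1/2$ for large $n$. After multiplication by $m$, each coordinate $i\ge1$ has density $\ell_1$ under $\Pi_0$. Its likelihood ratio under $\Pi_1$ is
\[
R(y)=\E\,e^{|y|-|y-\eta V|}.
\]
For $|y|\ge2\eta$ this equals $\E e^{\pm\eta V}=1+O(\eta^2)$, because $\E V=0$. The set $|y|<2\eta$ has $\ell_1$-probability at most $2\eta$, and on it $R=1+O(\eta)$. So the $\chi^2$-divergence of one coordinate is at most $C_0\eta^3$, for an absolute constant $C_0$. The coordinates are independent and $n\eta^3=A^3m^3/n^2\le A^3c^3$. Therefore
\[
\TV(\Lambda_{\Pi_0,1/m},\Lambda_{\Pi_1,1/m})\le\frac12\big(e^{C_0A^3c^3}-1\big)^{1/2}.
\]
For small $c$, depending only on $\delta$, this is less than $\gamma/2$. Simulability and \eqref{eq:dpi} would then make the left side of \eqref{eq:far} less than $\gamma/2+2\delta=1-\gamma/2$. This contradiction proves (b).
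\end{proof}

\section{Conclusion}
We have compared truncation with post-processing beyond the two-input setting of RDP. Truncating Gaussian noise to a convex set increases no submodular measure of leakage, and on boxes it gives no advantage in testing one input against a mixture. It can give a nearly perfect advantage in testing two mixtures. In the worst case over convex sets, post-processing catches up at $\Theta(\log(d/\delta))$ times the budget for Gaussian noise with error $\delta\le1/4$, and at $\Theta(d^{2/3})$ times the budget for Laplace noise with fixed error below $1/2$. We have not determined whether Theorem~\ref{thm:box} extends from boxes to all convex sets, nor the optimal dependence on $\delta$ in Theorem~\ref{thm:lap}.

\end{document}
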